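# BINOMIAL MIXTURES: A SHORT PROOF OF UNIQUENESS AND CONVERGENCE FOR DATA OUTSIDE THE MODEL

Claude

*Autonomous unpublished manuscript*

When an empirical distribution is not a mixture of binomials, why does the nearest mixture have only one mixing distribution, and why do fits on finer and finer grids converge to it? Wood (1999) answered these questions using moment spaces, cyclic polytopes and stable convex sets. We prove his theorem from one tangent inequality, a count of polynomial zeros and compactness. Descartes' rule of signs handles Kullback–Leibler distance with empty cells. Two uniqueness assertions in the original wording need qualification, as we show by example. The fitted grid measure is unique among measures on the grid, and the Kullback–Leibler grid fit is unique provided that the grid has an interior point and at most one cell is empty.

*Key words and phrases.* Binomial mixture, mixing distribution, nearest point, maximum likelihood, rule of signs.

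**1. Introduction.** A probability measure $g$ on $[0,1]$ determines a mixture of binomial distributions,

$$f_g(x)=\int_0^1 h_p(x)\,dg(p),\qquad h_p(x)=\binom nx p^x(1-p)^{n-x},\qquad x=0,1,\ldots,n.$$

To estimate $g$ from an empirical distribution $\hat f$, one may choose it so that $f_g$ is as near as possible to $\hat f$. In computations $g$ is confined to a grid $\{0,1/k,\ldots,1\}$. The main theorem of Wood ([12], Theorem 1) concerns the case in which $\hat f$ is not itself a mixture. For Euclidean, weighted Euclidean and Kullback–Leibler distance, it asserts that the unrestricted estimate is unique and has at most $(n+2)/2$ atoms, and that the grid estimates are unique, have at most $n+1$ atoms and converge to it.

We give a short proof of all four parts of this theorem, with $n$ in place of $n+1$. Two of its assertions of uniqueness on the grid are false if read literally. We state them with the necessary qualifications and give counterexamples to the unqualified forms. Nothing else is weakened.

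We first recall the earlier arguments. Wood transfers the problem to the moment curve and obtains the unrestricted estimate from the representation theorems of Karlin and Shapley [2] and Karlin and Studden [3]. For the grid he uses the facial structure of cyclic polytopes [7]. He then proves that the fitted mixtures converge, and lifts this convergence to the measures by means of stable convex sets [8] and a quotient topology. We know of no other proof of the whole theorem.

For the unrestricted maximum likelihood estimate there is an older line of work. Lindsay [4, 5] locates the atoms by means of the gradient function, and Simar [11] had already bounded their number by counting zeros in the Poisson case; see [10], Section 2, for a recent account. The closest work to ours is that of Lindsay and Roeder [6], who use totally positive kernels to prove uniqueness when the data lie outside the model.

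Our ingredients are classical. The polynomial of Lemma 1 is, up to sign, Lindsay's gradient function, and the device of counting its interior zeros twice comes from moment theory [2, 3]. Lemma 2 is an elementary polynomial form of the sign-change method of [6]. The limit argument is the usual one for minimizers on a compact space; grid limits of a similar kind are studied in [1].

The saving comes from applying these ideas directly to the minimizing measures. One polynomial confines all of them to at most $n$ points, on the interval and on the grid alike, so neither the boundary of the model nor the faces of its approximations need be described. We then prove that the measures converge, and convergence of the mixtures follows by integration.

Section 2 fixes the setting. The two lemmas appear in Sections 3 and 4, and the theorem in Section 5. Section 6 contains the counterexamples and Section 7 compares the proofs.

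**2. The geometric setting.** Let $T_n\subset\mathbf R^{n+1}$ be the simplex of probability mass functions on $\{0,\ldots,n\}$, and let $B_n=\{h_p:0\le p\le1\}$. Put

$$I_k=\{0,1/k,\ldots,1\}\quad\text{for } k\in\mathbf N,\qquad I_\infty=[0,1].$$

For $k\le\infty$, let $M_k$ be the set of probability measures on $I_k$. It is compact and metrizable in the weak\* topology, and $g\mapsto f_g$ is continuous. The image of $M_k$ is the convex hull of the compact set $\{h_p:p\in I_k\}$. As in [12], we write this hull as $\mathrm{co}B_n(k)$, or as $\mathrm{co}B_n$ when $k=\infty$, and say that $g$ *represents* $f_g$.

The polynomial $p\mapsto h_p(x)$ vanishes to order exactly $x$ at $0$. Hence these $n+1$ polynomials form a basis for the polynomials of degree at most $n$. In particular, $f_g$ determines the $g$-integral of every such polynomial.

Fix $\hat f\in T_n\setminus\mathrm{co}B_n$, which forces $n\ge2$. If $f_g=h_p$, then $g$ has mean $p$ and variance zero, so the extreme points of $\mathrm{co}B_n$ are exactly the points of $B_n$. The homeomorphism $p\mapsto h_p$ therefore identifies $M_\infty$ with the "boundary probability measures" of [12].

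Call $x$ an *empty cell* if $\hat f(x)=0$. A *nearest point* to $\hat f$ in a subset of $T_n$ is a minimizer there of

$$D(f)=\sum_{x\in S}w_x\bigl(f(x)-\hat f(x)\bigr)^2,\qquad S=\{0,\ldots,n\},$$

for Euclidean or weighted Euclidean distance, where the weights $w_x>0$ are fixed, or of

$$D(f)=\sum_{x\in S}\hat f(x)\log\frac{\hat f(x)}{f(x)},\qquad S=\{x:\hat f(x)>0\},$$

for Kullback–Leibler distance. In each case $D:T_n\to[0,\infty]$ is continuous and is zero exactly at $\hat f$. For Kullback–Leibler distance we take $k\ge2$ throughout. Then $I_k$ meets $(0,1)$, so $D$ is finite somewhere on $\mathrm{co}B_n(k)$.

Call $g\in M_k$ *optimal on $I_k$* if it minimizes $D(f_g)$ over $M_k$, that is, if it represents a nearest point in $\mathrm{co}B_n(k)$. Optimal measures exist by compactness.

**3. Locating the mixing distribution: the tangent polynomial.** The following lemma treats the interval and the grids together.

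LEMMA 1. *Let $k\le\infty$. The mixtures of all measures optimal on $I_k$ agree on $S$. All these measures are carried by the zeros of a single nonzero polynomial*

$$q(p)=\sum_{x=0}^n c_xh_p(x),$$

*which is nonnegative on $I_k$ and has $c_x=1$ for $x\notin S$.*

PROOF. Fix a nearest point $u$ in $\mathrm{co}B_n(k)$. Since $D(u)<\infty$, the formula defining $D$ is differentiable at $u$. Set $c_x=\partial_xD(u)-\nabla D(u)\cdot u$, so that $c\cdot f=\nabla D(u)\cdot(f-u)$ for $f\in T_n$. An index $x\notin S$ occurs only for Kullback–Leibler distance. There $\partial_xD(u)=0$ and $\nabla D(u)\cdot u=-1$, so $c_x=1$.

Each summand of $D$ is strictly convex in its own coordinate, which gives the tangent inequality

$$D(f)\ge D(u)+c\cdot f\quad\text{for } f\in T_n,\qquad\text{with equality only if } f=u \text{ on } S.\tag{1}$$

Taking $f=\hat f$ gives $c\cdot\hat f\le-D(u)<0$. Thus $c\ne0$, and $q$ is not the zero polynomial.

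For $p\in I_k$, the segment from $u$ to $h_p$ lies in $\mathrm{co}B_n(k)$. The derivative of $D$ at $u$ along this segment is $c\cdot h_p=q(p)$, so $q(p)\ge0$.

Now let $g$ be any measure optimal on $I_k$. By (1),

$$0=D(f_g)-D(u)\ \ge\ c\cdot f_g=\int q\,dg\ \ge\ 0.$$

Equality in the first inequality gives $f_g=u$ on $S$. Equality in the second shows that $g$ is carried by the zeros of $q$. □

**4. Locating the mixing distribution: empty cells.** If $S$ omits at most one cell, Lemma 1 determines the nearest point, since its coordinates sum to one. This section is needed only in the remaining case, Kullback–Leibler distance with two or more empty cells. The strict convexity invoked in [12] then fails, because moving mass between empty cells does not change $D$.

We use Descartes' rule of signs ([9], Part V, Chapter 1): *the number of positive zeros of a nonzero real polynomial, counted with multiplicity, is at most the number of sign changes in its sequence of nonzero coefficients.* The notation $f_\nu$ extends to signed measures $\nu$ by linearity.

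LEMMA 2. *Let $q(p)=\sum_x c_xh_p(x)$ be a nonzero polynomial, nonnegative on $[0,1]$, and let $\nu$ be a signed measure on its zeros in $[0,1]$. If $f_\nu(x)=0$ whenever $c_x\le0$, then $\nu=0$.*

PROOF. Let $p_1,\ldots,p_r$ be the distinct zeros of $q$ in $(0,1)$. Put $t=p/(1-p)$ and $t_i=p_i/(1-p_i)$. The polynomial

$$\sum_{x=0}^n\binom nx c_xt^x=(1-p)^{-n}q(p)$$

is nonnegative for $t>0$, so each $t_i$ is at least a double zero. Its coefficients therefore change sign at least $2r$ times. Every change involves a negative coefficient, and each coefficient takes part in at most two changes. Hence there are distinct indices $x_1,\ldots,x_r$ with $c_{x_j}<0$.

None of these indices is $0$ or $n$, because $c_0=q(0)\ge0$ and $c_n=q(1)\ge0$. Thus $h_0(x_j)=h_1(x_j)=0$, and the equations $f_\nu(x_j)=0$ become

$$\sum_{i=1}^r \nu\{p_i\}(1-p_i)^n\,t_i^{x_j}=0,\qquad j=1,\ldots,r.$$

The square matrix $(t_i^{x_j})$ is nonsingular. Otherwise a nonzero polynomial $\sum_jb_jt^{x_j}$ would have $r$ positive zeros and at most $r-1$ sign changes. So $\nu$ is carried by $\{0,1\}$.

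If $q(0)\neq0$, then $\nu\{0\}=0$ by hypothesis. If $q(0)=0$, then $c_0=0$ and $\nu\{0\}=f_\nu(0)=0$. The same reasoning with $c_n$ gives $\nu\{1\}=0$. □

**5. Uniqueness and convergence.** The parts below are numbered as in [12], Theorem 1.

THEOREM 1. *Let $\hat f\in T_n\setminus\mathrm{co}B_n$, and measure nearness by Euclidean, weighted Euclidean or Kullback–Leibler distance.*

(i) *Exactly one point $\hat f_\infty$ of $\mathrm{co}B_n$ is nearest to $\hat f$.*

(ii) *Exactly one probability measure $g_\infty$ on $[0,1]$ represents $\hat f_\infty$. It is supported by at most $(n+2)/2$ points.*

*Let $k\in\mathbf N$, with $k\ge2$ for Kullback–Leibler distance.*

(iii) *The set $\mathrm{co}B_n(k)$ contains a nearest point $\hat f_k$ to $\hat f$. This point is unique, except possibly for Kullback–Leibler distance with two or more empty cells. In all cases, and for every choice of nearest points, $\hat f_k\to\hat f_\infty$ as $k\to\infty$.*

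(iv) *Each such $\hat f_k$ is represented by exactly one probability measure $g_k$ on $I_k$. It is supported by at most $n$ points, and $g_k\to g_\infty$ in the weak\* topology as $k\to\infty$.*

PROOF. *Support.* Let $k\le\infty$, and let $Z$ be the set of zeros in $I_k$ of the polynomial $q$ of Lemma 1. Then $Z$ carries every optimal measure and $|Z|\le n$. When $k=\infty$, the zeros in $(0,1)$ are at least double, since $q\ge0$ on $[0,1]$. At most two zeros are endpoints, so $2|Z|-2\le n$. This proves both support bounds.

*Uniqueness.* For each $z\in Z$ there is a polynomial of degree less than $n$ equal to $1$ at $z$ and $0$ on the rest of $Z$. Its integral against an optimal measure $g$ is $g\{z\}$, and is determined by $f_g$. Hence each nearest point has exactly one representing measure on $I_k$.

If $S$ omits at most one cell, the nearest point is unique because all nearest points agree on $S$. If $k=\infty$, it is unique for every $S$: by Lemma 1, $c_x\le0$ implies $x\in S$, so Lemma 2 applies to the difference of any two optimal measures. In particular, exactly one measure $g_\infty$ is optimal on $[0,1]$.

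*Convergence.* Move each atom $p$ of $g_\infty$ to $\lfloor kp\rfloor/k$. This gives measures $\tilde g_k\in M_k$ with $\tilde g_k\to g_\infty$, and so

$$D(f_{g_k})\le D(f_{\tilde g_k})\longrightarrow D(f_{g_\infty}).$$

By continuity, every weak\* limit point of $(g_k)$ is optimal on $[0,1]$ and hence equals $g_\infty$. Since $M_\infty$ is compact, $g_k\to g_\infty$. Integrating $h_p$ gives $\hat f_k\to\hat f_\infty$. □

The last step uses only the equation $f_{g_k}=\hat f_k$. Thus any probability measures on $[0,1]$ that represent the points $\hat f_k$ converge to $g_\infty$, whether or not they lie on the grids.

**6. Examples.** We show that the qualifications in (iii) and (iv) cannot be dropped. Take $n=2$ and $\hat f=(0,1,0)$. This is not a mixture, since every mixture has $f(1)\le1/2$. Let $k\ge3$ be odd. On $I_k$, the function $h_p(1)=2p(1-p)$ is largest exactly at the two points $p_\pm=(k\pm1)/(2k)$.

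EXAMPLE 1. For Kullback–Leibler distance, $D(f)=-\log f(1)$. Every point of the segment joining $h_{p_-}$ to $h_{p_+}$ is nearest to $\hat f$ in $\mathrm{co}B_2(k)$. So the uniqueness asserted in [12], Theorem 1(iii), can fail with two empty cells, even for arbitrarily large $k$. It also fails for $k=1$, where $D$ is identically infinite on $\mathrm{co}B_2(1)$.

EXAMPLE 2. For Euclidean distance,

$$D(f)=\tfrac32\bigl(1-f(1)\bigr)^2+\tfrac12\bigl(f(0)-f(2)\bigr)^2\qquad\text{for } f\in T_2.$$

Hence $g_k=\frac12(\delta_{p_-}+\delta_{p_+})$ and $g_\infty=\delta_{1/2}$, where $\delta_p$ is the unit mass at $p$. The measure

$$\Bigl(1-\frac1{k^2}\Bigr)\delta_{1/2}+\frac1{2k^2}(\delta_0+\delta_1)$$

has the same mean $1/2$ and variance $1/(4k^2)$ as $g_k$, so it too represents $\hat f_k$. It has $n+1$ atoms and converges to $g_\infty$. Uniqueness in [12], Theorem 1(iv), must therefore be understood among measures on the grid, which is how it is used in that paper.

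**7. Summary and discussion.** Table 1 lists what replaces each step of the original proof.

TABLE 1. *The tools used in the two proofs*

| Conclusion | In [12] | Here |
|---|---|---|
| Unique nearest point | Strict convexity | Lemma 1, with Lemma 2 on $[0,1]$ when strict convexity fails |
| Uniqueness and support of $g_\infty$ | Moment space representation theorems | Zeros of $q$ and interpolation |
| Uniqueness and support of $g_k$ | Faces of cyclic polytopes | The same argument |
| Convergence | Two subsequence arguments, stability, quotient topology | One compactness argument |

Whenever the distance is strictly convex on $T_n$, as the argument in [12] requires, Lemma 1 and the three steps of Section 5 are the entire proof. In that case nothing corresponding to the total positivity of [6] is used. In the remaining case Descartes' rule suffices. It keeps the unrestricted estimate unique, and so the grid estimates converge even when they are not themselves unique.
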